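\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof#1.}}

\begin{document}
\begin{center}
{\large Critical Dimensions of Smoothed and Iterated\\ Bootstrap Confidence Ellipsoids}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In fixed dimension, studentizing, smoothing and iterating all reduce the coverage error of the bootstrap percentile ellipsoid for a mean vector to the same order. We find the dimension at which each of these corrections breaks down. The dimension satisfies $n^\delta\le p\le n^{1-\delta}$, the nominal level is at least one half, and bootstrap distributions are computed exactly. Quadratic forms in the standardized population are assumed to concentrate, as they do for all log-concave populations. The percentile ellipsoid and its analytically calibrated version have correct limiting coverage if and only if $p=o(n^{2/3})$. For the percentile-$t$ ellipsoid, and for the smoothed ellipsoid with the theoretical bandwidth matrix of Ghosh and Polansky, the condition is $p=o(n^{4/5})$. Estimating that matrix extends the range to $p=o(n^{6/7})$. The iterated bootstrap has two transitions. Its limiting coverage rises from the nominal level to one as $p/n^{4/5}$ grows, and then drops to zero at $p\sim(54/25)^{1/5}n^{4/5}(\log n)^{2/5}$. The drop is caused by rare resamples in which one observation is drawn on the order of $\sqrt p$ times.
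\end{abstract}
keywords: Bandwidth Matrix, Bootstrap Percentile-$t$ Method, Growing Dimension, Hotelling's Statistic, Iterated Bootstrap Method, Large Deviations.

\section{Introduction}
Bootstrap confidence regions are usually ranked by the order of their coverage error in fixed dimension (Hall, 1992). By this criterion the percentile method can be improved by studentizing, or by calibrating its level with a second round of resampling (Beran, 1987; Loh, 1987). Ghosh and Polansky (2014) gave two further improvements for ellipsoidal regions. One smooths the empirical distribution with a bandwidth matrix built from multivariate skewness and kurtosis. The other replaces the second round of resampling by a formula. All four corrections have coverage error $O(n^{-2})$, so this theory does not choose among them. Yet in their simulations the percentile-$t$ region over-covers and the smoothed region is more accurate, and the errors grow when the dimension passes from two to three. We ask how large a dimension each correction can bear.

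Let $X_1,\ldots,X_n$ be independent and identically distributed in $\mathbb{R}^p$, with mean $\theta$ and non-singular covariance matrix $\Sigma$. The dimension and the distribution depend on $n$. Let $\bar X$ be the sample mean, and put
\[
\hat\Sigma=n^{-1}\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)',\qquad
T(\theta)=n(\bar X-\theta)'\hat\Sigma^{-1}(\bar X-\theta).
\]
The sampling distribution of $T=T(\theta)$ in high dimension has been studied in depth; see Pan and Zhou (2011) and Li, Pan and Zhou (2026). For normal data, He, Meng, Zeng and Xu (2021) showed that the chi-square approximation to the corresponding likelihood ratio test holds if and only if $p=o(n^{2/3})$, and that Bartlett correction changes the exponent to $4/5$. Bootstrap approximation over balls in growing dimension is treated by Fang and Koike (2024), among others, but there no estimated covariance matrix is inverted. The closest work on resampling is that of El Karoui and Purdom (2018), who showed that the pairs bootstrap for a regression coefficient is conservative when $p/n$ has a positive limit. These results suggest the exponent $2/3$ for the uncorrected percentile ellipsoid. To our knowledge, the critical dimensions of the corrected ellipsoids have not been published.

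We obtain them when $n^\delta\le p\le n^{1-\delta}$, under a concentration assumption that requires neither symmetry nor independent coordinates. There are three main findings. $(i)$ The percentile-$t$ region begins to over-cover at $p\asymp n^{4/5}$. $(ii)$ The smoothed region does the same if its theoretical bandwidth matrix is used, but with the plug-in bandwidth matrix it stays valid for all $p=o(n^{6/7})$. $(iii)$ The limiting coverage of the iterated region is not monotone in the dimension. It rises to one and then collapses to zero, at a point that we locate together with its constant. The analytical substitute for iteration fails much earlier, at $p\asymp n^{2/3}$.

Most of the work goes into $(iii)$. Calibration moves the nominal level so close to one that normal and Edgeworth approximations give no information about the resulting radius. We need instead the large deviations of the resampling distribution, at both levels of resampling.

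Section 2 defines the regions and states their limiting coverage. Section 3 gives the large deviation theorem. Section 4 discusses the results, and Appendix A contains the proofs.

\section{Bootstrap Confidence Regions in Growing Dimension}
Fix a nominal level $\alpha\in[1/2,1)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z_\alpha=\Phi^{-1}(\alpha)$. Write
\[
y=p/n,\qquad \lambda_k=y^k\sqrt p=p^{k+1/2}/n^k\quad(k=1,2,3).
\]
A star marks a quantity computed from a resample of size $n$ drawn with replacement, and $P^*$ is probability given the data. Put
\[
S^*=\sqrt n\,\hat\Sigma^{-1/2}(\bar X^*-\bar X),\quad A^*=|S^*|^2,\quad
T^*=n(\bar X^*-\bar X)'\hat\Sigma^{*-1}(\bar X^*-\bar X),
\]
and $r^2(\beta)=\inf\{a:P^*(A^*\le a)\ge\beta\}$. The percentile and percentile-$t$ regions are
\[
\R_{BP}=\{\theta:T(\theta)\le r^2(\alpha)\},\qquad
\R_{BT}=\{\theta:T(\theta)\le r^2_{BT}\},
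\]
where $r^2_{BT}$ is the $\alpha$ quantile of $T^*$ under $P^*$. Singular covariance matrices will occur with probability tending to zero, and any convention may be used for them.

Our coverage results use two assumptions.
\begin{enumerate}
\item There is a fixed $\delta>0$ such that $n^\delta\le p\le n^{1-\delta}$.
\item Let $X=\Sigma^{-1/2}(X_1-\theta)$. For every $k\ge1$ and $\eta>0$ there is a constant $C$ such that, for all $n$ and all symmetric matrices $B$,
\[
(E|X'BX-\tr B|^k)^{1/k}\le Cn^\eta\|B\|_F ,
\]
where $\|\cdot\|_F$ is the Frobenius norm.
\end{enumerate}
Assumption 2 holds if $X$ has independent coordinates whose moments of each order are uniformly bounded (Bai and Silverstein, 2010, Lemma B.26). It also follows from a Poincar\'e inequality with constant $n^{o(1)}$, and hence holds for all log-concave populations by Klartag (2023). Cram\'er's condition is not needed.

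\begin{theorem}\label{T1}
Under Assumptions 1--2,
\begin{align*}
P(\theta\in\R_{BP})&=\Phi(z_\alpha-\lambda_1/\sqrt2)+o(1),\\
P(\theta\in\R_{BT})&=\Phi(z_\alpha+\lambda_2/\sqrt2)+o(1).
\end{align*}
\end{theorem}
The statistic $T$ fluctuates on the scale $\sqrt{2p}$ about $p(1+y+y^2+\cdots)$. The percentile method reproduces only the first term of this series. The percentile-$t$ method produces $p(1+y+2y^2+\cdots)$, and so counts the third term twice.

\subsection{The Smoothed Bootstrap}
Given a bandwidth matrix $H$, add independent $N_p(0,H)$ vectors to the resampled observations, and let $\tilde X^*$ be the mean of the result. The smoothed region is
\[
\{\theta:n(\bar X-\theta)'(\hat\Sigma+H)^{-1}(\bar X-\theta)\le r_H^2\},
\]
where $r_H^2$ is the conditional $\alpha$ quantile of $n(\tilde X^*-\bar X)'(\hat\Sigma+H)^{-1}(\tilde X^*-\bar X)$.

Let $x$ be the $\alpha$ quantile of $\chi^2_p$, and let $u=x/(p+2)$ and $v=ux/(p+4)$. The bandwidth matrix of Ghosh and Polansky (2014) is $H=h_n\Sigma$, where
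\begin{equation}\label{band}
h_n=\frac{p+2+x}{2n}
+\frac{(5-3u)\kappa_4+2(2u+v-1)\kappa_3^{(1)}+(2u+3v-1)\kappa_3^{(2)}}{4np}.
\end{equation}
Here $\kappa_4=E|X|^4-p(p+2)$ and $\kappa_3^{(1)}=\|EX^{\otimes3}\|_F^2$ are the kurtosis and skewness of Mardia (1970), and $\kappa_3^{(2)}=|E(|X|^2X)|^2$. We have taken the coefficients from the arXiv version of their paper. For $p=1$ the classical expansion of Student's statistic gives $3-3u$ in place of $5-3u$, and our results hold for either choice.

Denote the resulting region by $\R_{SBP}$. The plug-in region $\hat\R_{SBP}$ uses $H=\hat h_n\hat\Sigma$, where $\hat h_n$ is (\ref{band}) evaluated at the empirical distribution.

\begin{theorem}\label{T2}
Under Assumptions 1--2, $h_n>0$ for large $n$, $P(\hat h_n>0)\to1$, and
\begin{align*}
P(\theta\in\R_{SBP})&=\Phi(z_\alpha+\lambda_2/\sqrt2)+o(1),\\
P(\theta\in\hat\R_{SBP})&=\Phi(z_\alpha-\lambda_3/\sqrt2)+o(1).
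\end{align*}
\end{theorem}
The plug-in region therefore outlasts both the region that it estimates and the percentile-$t$ region that it was designed to imitate. It benefits from a bias. The population skewness $\kappa_3^{(1)}$ is at most $pn^{o(1)}$, but in the critical range the sample skewness is about $p^3/n$. This adds $y^2$ to $\hat h_n$, so that $1+\hat h_n\approx1+y+y^2$ matches one more term of the series above.

\subsection{The Iterated Bootstrap Method}
Let $r^{*2}(\beta)$ be the version of $r^2(\beta)$ in which the resample plays the role of the data. The calibrated level and the iterated region are
\[
\hat\beta=\inf\{\beta\in(0,1]:P^*[T^*\le r^{*2}(\beta)]\ge\alpha\},\qquad
\R_{RBP}=\{\theta:T(\theta)\le r^2(\hat\beta)\},
\]
with $\hat\beta=1$ if the set is empty. Define
\[
\gamma=(3/2)^{3/2},\qquad p_c=(54/25)^{1/5}n^{4/5}(\log n)^{2/5}.
\]
Then $\limsup p/p_c<1$ is equivalent to $\limsup\lambda_2/\log p<\gamma$, and $\liminf p/p_c>1$ is equivalent to $\liminf\lambda_2/\log p>\gamma$.

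\begin{theorem}\label{T3}
Suppose that Assumptions 1--2 hold.
\begin{enumerate}
\item[(a)] If $\limsup p/p_c<1$, then $r^2(\hat\beta)=r^2_{BT}+o_p(\sqrt p)$ and
\[
P(\theta\in\R_{RBP})=\Phi(z_\alpha+\lambda_2/\sqrt2)+o(1).
\]
\item[(b)] If $\liminf p/p_c>1$, then $P(\theta\in\R_{RBP})\to0$.
\end{enumerate}
\end{theorem}
The familiar equivalence between calibration and studentization thus persists up to $p_c$ and ends there. Beyond $p_c$ the coverage of $\R_{BT}$ tends to one and that of $\R_{RBP}$ tends to zero, even for normal data.

The analytical region of Ghosh and Polansky (2014) is
\[
\R_{AN}=\{\theta:T(\theta)\le r^2(\tilde\beta)\},\qquad
\tilde\beta=\max[\alpha,\min\{1,\alpha+\hat h_nxg_p(x)\}],
\]
where $g_p$ is the $\chi^2_p$ density.

\begin{theorem}\label{T4}
Suppose that Assumptions 1--2 hold and $\lambda_1/\sqrt2\to l\in[0,\infty]$. If $\alpha+l\phi(z_\alpha)<1$, then
\[
P(\theta\in\R_{AN})\to\Phi[\Phi^{-1}\{\alpha+l\phi(z_\alpha)\}-l].
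\]
Otherwise $P(\theta\in\R_{AN})\to1$. The limit equals $\alpha$ if and only if $l=0$.
\end{theorem}

\section{Tails of the Resampling Distribution}
One deterministic setting covers both levels of resampling. Write $a\lesssim b$ for $a\le n^{o(1)}b$. A \emph{design} consists of vectors $e_1,\ldots,e_n\in\mathbb{R}^p$ and integers $\omega_i\ge0$ with
\[
\sum_i\omega_i=n,\qquad\sum_i\omega_ie_i=0,\qquad\sum_i\omega_ie_ie_i'=I.
\]
A sequence of designs is \emph{regular} if $\bar\omega=\max_i\omega_i\le\log n$ and
\begin{equation}\label{reg}
\max_i\big||e_i|^2-y\big|\lesssim y^2+\sqrt p/n,\qquad
\max_{i\ne j}|e_i'e_j|\lesssim\sqrt p/n.
\end{equation}
Draw indices $i_1,\ldots,i_n$ independently, taking the value $i$ with probability $\omega_i/n$, and let $A=|e_{i_1}+\cdots+e_{i_n}|^2$.

The \emph{sample design} has $\omega_i=1$ and $e_i=(n\hat\Sigma)^{-1/2}(X_i-\bar X)$. For it the quantiles of $A$ are $r^2(\beta)$. Let $w_i$ be the number of times that $X_i$ is resampled. The \emph{resample design} has $\omega_i=w_i$ and $e_i=(n\hat\Sigma^*)^{-1/2}(X_i-\bar X^*)$. For it the quantiles of $A$ are $r^{*2}(\beta)$. Define
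\[
\Psi(d)=\frac p2\{d-\log(1+d)\},\qquad
J(s)=\frac{\lambda_2}4(1-s^2)^2+\frac s2\log p,\qquad J_*=\min_{0\le s\le1}J(s).
\]

\begin{theorem}\label{T5}
Under Assumption 1, the following hold for every regular sequence of designs.
\begin{enumerate}
\item[(a)] $(A-p)/\sqrt{2p}$ converges in distribution to $N(0,1)$.
\item[(b)] If $\lambda_1\to\infty$, $\limsup p/p_c<1$ and $a=p+py+O(\sqrt p+py^2)$, then
\[
\log P(A>a)=-\Psi(a/p-1)+o(\lambda_1).
\]
\item[(c)] If $\liminf p/p_c>1$ and $|a-p-py|\le(\sqrt p+py^2)\log n$, then for large $n$
\[
\tfrac12\log\bar\omega-3\le p^{-1/2}\log P(A>a)+J_*\le\log\bar\omega+3.
\]
\end{enumerate}
\end{theorem}
The function $J$ describes two ways of producing the excess $py$. Drawing one index $s\sqrt p$ times supplies a fraction $s^2$ of it, at a cost of about $\frac12s\sqrt p\log p$ in log-probability. A chi-square fluctuation supplies the rest, at a cost of about $\frac14\sqrt p\,\lambda_2(1-s^2)^2$. Below $p_c$ the best choice is $s=0$, and the two levels of resampling agree. Above $p_c$ repetition is cheaper. It is cheaper still at the second level, because a resample already contains ties. The second level then has too heavy a tail, and calibration selects too low a nominal level.

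Part (b) also shows that the iterated region is expensive to simulate.

\begin{corollary}\label{C1}
Suppose that Assumptions 1--2 hold, $\lambda_1\to\infty$ and $\limsup p/p_c<1$. Then $\log(1-\hat\beta)=-\{1+o_p(1)\}p^3/(4n^2)$. If $\limsup4n^2p^{-3}\log B_n<1$ and $\hat r^2$ is at most the largest of $B_n$ simulated values of $A^*$, then $P(T\le\hat r^2)\to0$.
\end{corollary}

\section{Discussion}
Under Assumptions 1--2, the regions first lose their nominal coverage as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Region & Order of $p$ & Direction of error\\
\hline
Percentile & $n^{2/3}$ & under\\
Analytical calibration & $n^{2/3}$ & over\\
Percentile-$t$ & $n^{4/5}$ & over\\
Iterated & $n^{4/5}$ & over, then under beyond $p_c$\\
Smoothed, theoretical bandwidth & $n^{4/5}$ & over\\
Smoothed, plug-in bandwidth & $n^{6/7}$ & under\\
\hline
\end{tabular}
\end{center}
The last five regions have the same order of accuracy in fixed dimension. The table gives a theoretical reason to prefer the plug-in smoothed region, which is also the one favored by the simulations of Ghosh and Polansky (2014). Corollary \ref{C1} adds that a Monte Carlo double bootstrap which chooses its radius among polynomially many simulated values fails within a logarithmic factor of $n^{2/3}$.

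Our results are limits, and we do not claim numerical accuracy in small samples. We have not treated the window $p/p_c\to1$ or smooth functions of means. Assumption 2 excludes populations in which $|X|^2/p$ does not concentrate, such as the multivariate $t$ with fixed degrees of freedom, and their critical dimensions may differ.

\appendix
\section{Proofs}
Assumption 1 is in force throughout, so $n^{o(1)}y^c\to0$ and $n^{o(1)}p^{-c}\to0$ for each $c>0$. By passing to subsequences we may suppose that each $\lambda_k$ has a limit in $[0,\infty]$, and that $\lambda_2\ge1$ holds for all $n$ or for none.

The first two lemmas concern the data and also use Assumption 2. By affine equivariance take $\theta=0$ and $\Sigma=I$. Put $Y_i=n^{-1/2}X_i$ and $W_c=\sum_ic_iY_i$ for $c\in\mathbb{R}^n$. Write $U\prec b$, or $U=O_\prec(b)$, if $P(|U|>n^\eta b)=O(n^{-K})$ for all $\eta,K>0$. Such bounds survive maxima over polynomially many indices. They also give moment bounds, up to a factor $n^\eta$, when $b$ is nonrandom and $1/b$ and each moment of $U$ grow at most polynomially.

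The first lemma uses the leave-one-out method of random matrix theory (Bai and Silverstein, 2010). For $h=0$, Equation (\ref{tau}) also governs the bootstrap variance in El Karoui and Purdom (2018).

\begin{lemma}\label{L1}
Let $h\in[0,2y]$ and $\omega,b,c\in\mathbb{R}^n$ be nonrandom. Suppose that all entries are at most $\log n$ in absolute value, $\omega_i\ge0$ and $\sum\omega_i=n$. Let $G=(\sum\omega_iY_iY_i'+hI)^{-1}$, and let $\tau>0$ solve
\begin{equation}\label{tau}
h\tau+n^{-1}\sum_i\omega_i\tau_i=y,\qquad\tau_i=\tau/(1+\omega_i\tau).
\end{equation}
Then, uniformly in these choices, $\tau_i=y+O(y^2\log n)$ and
\begin{gather}
\|G-I\|\prec\sqrt y,\qquad|W_c|^2\prec p,\qquad Y_i'GW_c\prec\sqrt y,\label{basic}\\
Y_i'GY_j-\tau_i1\{i=j\}\prec\sqrt p/n,\label{entry}\\
W_b'(G-I)W_c=\sum_ib_ic_i(\tau_i-y)+o_p(\sqrt p).\label{bil}
\end{gather}
\end{lemma}

\pf{} The left side of (\ref{tau}) increases in $\tau$, with derivative $1+O(y\log n)$ on $[0,2y]$. This gives the estimate for $\tau_i$. For $B$ and $q$ independent of $Y_i$, Assumption 2 gives
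\begin{equation}\label{conc}
Y_i'BY_i-n^{-1}\tr B\prec\|B\|_F/n,\qquad q'Y_i\prec|q|/\sqrt n,
\end{equation}
the second bound by taking $B=qq'$. In particular $|Y_i|^2-y\prec\sqrt p/n$. By the Marcinkiewicz--Zygmund inequality, each coordinate of $W_c$ is $O_\prec(1)$ and $\sum\omega_i(|Y_i|^2-y)\prec\sqrt y$.

Truncate at $|Y_i|^2\le2y$, which changes probabilities and means by $O(n^{-K})$ for every $K$. The matrix Bernstein inequality (Tropp, 2012), with summand bound and variance both $O(y\log n)$, yields $\|\sum\omega_iY_iY_i'-I\|\prec\sqrt y$. This proves the first two bounds in (\ref{basic}). They also hold for $G_i$ and $W_{c,i}$, the versions with the $i$th term deleted. A change of $n^{-3}$ in $h$ affects none of the assertions, so assume $h\ge n^{-3}$. All moments below then grow at most polynomially.

Put $g_i=Y_i'G_iY_i\prec y$ and $u_{c,i}=Y_i'G_iW_{c,i}\prec\sqrt y$. The identity $GY_i=G_iY_i/(1+\omega_ig_i)$ gives the last bound in (\ref{basic}), and (\ref{entry}) for $i\ne j$. Let $\hat\tau=n^{-1}\tr G$. We have $\tr G-\tr G_i\prec y$ and $\|G_i-I\|_F\prec\sqrt{py}$. Applying (\ref{conc}) to $G_i-I$ gives $g_i=\hat\tau+|Y_i|^2-y+O_\prec(\sqrt{py}/n)$, and hence
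\begin{equation}\label{diag}
Y_i'GY_i=\frac{\hat\tau}{1+\omega_i\hat\tau}+|Y_i|^2-y+O_\prec(\sqrt{py}/n).
\end{equation}
Since $\sum\omega_iY_i'GY_i=p-nh\hat\tau$, the number $\hat\tau$ solves (\ref{tau}) up to $O_\prec(\sqrt{py}/n)$. So $\hat\tau$ may be replaced by $\tau$ in (\ref{diag}), which completes (\ref{entry}).

Let $D$ be the left side of (\ref{bil}). Then
\[
D=\sum_ib_i\Big\{\frac{u_{c,i}}{1+\omega_ig_i}-Y_i'W_{c,i}\Big\}
+\sum_ib_ic_i(Y_i'GY_i-|Y_i|^2).
\]
Replacing $g_i$ by $n^{-1}\tr G_i$ changes each term of the first sum by $O_\prec(\sqrt{py}/n)$ and leaves a term with mean zero. By (\ref{diag}), $ED=\sum b_ic_i(\tau_i-y)+o(\sqrt p)$. Next let $D_i=W_{b,i}'(G_i-I)W_{c,i}$. Then
\[
D-D_i=-\frac{\omega_iu_{b,i}u_{c,i}}{1+\omega_ig_i}
+Y_i'(G-I)(b_iW_{c,i}+c_iW_{b,i}+b_ic_iY_i)\prec y,
\]
because $Y_i'(G-I)W_{c,i}=Y_i'(G_i-I)W_{c,i}+O_\prec(y^{3/2})\prec y$. The Efron--Stein inequality gives $\operatorname{Var}D\le\sum E(D-D_i)^2\lesssim py=o(p)$. \hfill$\square$

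\begin{lemma}\label{L2}
Let $S=\sqrt n\bar X$ and $Z_n=(|S|^2-p)/\sqrt{2p}$.
\begin{enumerate}
\item[(a)] $Z_n$ is asymptotically $N(0,1)$. If $h\in[0,2y]$ is nonrandom and $\tau>0$ solves $h\tau+\tau/(1+\tau)=y$, then
\[
S'(\hat\Sigma+hI)^{-1}S=n\tau+\sqrt{2p}\,Z_n+o_p(\sqrt p).
\]
In particular $T=p/(1-y)+\sqrt{2p}\,Z_n+o_p(\sqrt p)$.
\item[(b)] Under the joint law of the sample and the resample,
\[
T^*=A^*+py+2py^2+O_p(py^3)+o_p(\sqrt p).
\]
\item[(c)] With probability tending to one, the sample and resample designs satisfy $\bar\omega\le\log n$ and (\ref{reg}), with a nonrandom factor $n^{o(1)}$. For the sample design, $|e_i|^2-y\prec\sqrt p/n$.
\end{enumerate}
\end{lemma}

\pf{} (a) We have $\sum|Y_i|^2-p\prec\sqrt y$. The rest of $|S|^2$ is a degenerate $U$-statistic with kernel $K(X_1,X_2)=X_1'X_2$, and its variance is $2p(1-1/n)$. By Hall (1984, Theorem 1) it is asymptotically normal if $(EK_2^2+n^{-1}EK^4)/(EK^2)^2\to0$, where $K_2(a,b)=EK(X_1,a)K(X_1,b)$. Here $K_2=K$, $EK^2=p$ and $EK^4\lesssim p^2$, so the condition holds. With $\omega=b=c=\mathbf 1$, Lemma \ref{L1} gives
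\[
Q:=S'GS=n\tau/(1+\tau)+\sqrt{2p}\,Z_n+o_p(\sqrt p).
\]
Since $\hat\Sigma=\sum Y_iY_i'-SS'/n$, the required statistic equals $Q/(1-Q/n)$, and (a) follows.

(b) The vector $w$ is independent of the data, and $P(\max w_i>\log n)\le n/\lfloor\log n\rfloor!\to0$. We may therefore apply Lemma \ref{L1} given $w$. Put $\xi=w-\mathbf 1$ and $h=0$. The inverses of $\hat\Sigma$ and $\hat\Sigma^*$ are
\begin{equation}\label{SM}
G+\frac{GW_\omega W_\omega'G}{n-W_\omega'GW_\omega},
\end{equation}
with $\omega=\mathbf 1$ and $\omega=w$ respectively. A variance calculation gives $W_b'W_c=y\sum b_ic_i+O_p(\sqrt p\log^2n)$. For $\omega=\mathbf 1$ we have $\tau_i=y$. As $\sum\xi_i=0$, it follows that $A^*=|W_\xi|^2+o_p(\sqrt p)$.

Now take $\omega=w$. Each empirical moment of the $w_i$ is within $O_p(n^{-1/2})$ of the corresponding Poisson(1) moment, and the first four of these are $1,2,5,15$. So (\ref{tau}) reads $y=\tau-2\tau^2+5\tau^3+O_p(y^4+y^2n^{-1/2})$. Inverting gives $\tau=y+2y^2+3y^3$ with the same error. Hence, uniformly in $i$,
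\[
\tau_i=y+(2-w_i)y^2+(3-4w_i+w_i^2)y^3+(1+w_i^3)O_p(y^4+y^2n^{-1/2}).
\]
The Poisson means of $\xi_i^2,\ \xi_i^2w_i,\ \xi_i^2w_i^2,\ \xi_iw_i,\ \xi_iw_i^2$ are $1,2,7,1,3$. By (\ref{bil}),
\begin{align*}
W_\xi'GW_\xi&=|W_\xi|^2+2py^2+O_p(py^3)+o_p(\sqrt p),\\
W_\xi'GW_w&=p(1-y)+O_p(py^2+\sqrt p\log^2n),\\
W_w'GW_w&=2p+O_p(py+\sqrt p\log^2n).
\end{align*}
Since $(1-y)^2/(1-2y)=1+O(y^2)$, the second term of (\ref{SM}) contributes $py+O_p(py^3)+o_p(\sqrt p)$ to $T^*$. This proves (b).

(c) The product $e_i'e_j$ is the bilinear form (\ref{SM}) evaluated at $Y_i-W_\omega/n$ and $Y_j-W_\omega/n$. By (\ref{basic}) it equals $Y_i'GY_j+O_\prec(\sqrt y/n)$. Apply (\ref{entry}), and let the exponent $\eta$ in the definition of $\prec$ decrease to zero slowly. \hfill$\square$

\medskip
The next three lemmas concern a regular sequence of designs. Set
\[
t=\sqrt p\log^2n,\qquad L=\log^2n,\qquad\eps=\delta/32.
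\]
Let $S_k=e_{i_1}+\cdots+e_{i_k}$ and $A_k=|S_k|^2$. Let $N_{ik}$ count the occurrences of $i$ among the first $k$ draws, let $\F_k$ be generated by these draws, and put $\zeta_{ik}=e_i'S_k-|e_i|^2N_{ik}$.

\begin{lemma}\label{L3}
For a suitable constant $C$ and nonrandom factors $n^{o(1)}$, the event $\E$ that
\begin{equation}\label{good}
\begin{gathered}
A_k\le Cp,\qquad\max_i|\zeta_{ik}|\lesssim\sqrt{\lambda_1},\qquad
\sum_i\omega_i|\zeta_{ik}|^3\lesssim p\sqrt y+p^{3/4},\\
\sum_iN_{ik}1\{N_{ik}>L\}\le t
\end{gathered}
\end{equation}
hold for all $k\le n$ satisfies $P(\E^c)\le e^{-t/2}$ for large $n$.
\end{lemma}

\pf{} We use the inequality of Talagrand (1996) in the following form. Let $U$ be a sum of independent, identically distributed vectors $U_l$ in a finite-dimensional normed space. Suppose that $\|U_l\|\le b$, and that $\sum Ef(U_l)^2\le V$ for all linear functionals $f$ of norm at most one. Then, for an absolute constant $C$ and $t\ge1$,
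\[
P\{\|U\|>C(E\|U\|+\sqrt{Vt}+bt)\}\le e^{-t}.
\]
For $U=S_k$ we have $E|U|\le\sqrt p$, $V=1$ and $b=\sqrt{2y}$. For $U=\zeta_{ik}$ we have $|EU|\le\omega_i|e_i|^2$, $V=2y$ and $b\lesssim\sqrt p/n$, and so also $E|\zeta_{ik}|^3\lesssim y^{3/2}$. These give the first two bounds.

For the third, take $U=(\zeta_{ik})_i$ with norm $(\sum\omega_i|\zeta_{ik}|^3)^{1/3}$. Then $E\|U\|^3\lesssim p\sqrt y$, and we may take
\[
b^3=\max_j\sum_{i\ne j}\omega_i|e_i'e_j|^3\lesssim y\sqrt p/n,
\]
so $(bt)^3\lesssim py^2$. A functional $\zeta\mapsto\sum\omega_if_i\zeta_i$ of norm at most one has $\sum\omega_if_i^2\le1$, because the $\omega_i$ are integers. Its value on a draw of $j$ is $(\sum_i\omega_if_ie_i)'e_j-\omega_j|e_j|^2f_j$. Since $|\sum\omega_if_ie_i|\le1$ and $\omega_j|e_j|^2\le1$, we may take $V=4$. This gives the third bound.

Call $i$ \emph{heavy} if $N_{in}>L$. A \emph{pattern} specifies the heavy indices and their counts $k_i>L$. Its probability is at most $\prod\omega_i^{k_i}/k_i!$. With $\psi(z)=z\log\{z/(e^2\bar\omega)\}$, we have
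\begin{equation}\label{pat}
\prod_i\frac{\omega_i^{k_i}}{k_i!}\le e^{-\sum k_i-\sum\psi(k_i)},\qquad
\sum_{\text{patterns}}e^{-\sum k_i}\le\Big(1+\sum_{j>L}e^{-j}\Big)^n\le2.
\end{equation}
As $\psi(z)\ge z$ for $z\ge L$, the patterns with $\sum k_i>t$ have total probability at most $2e^{-t}$. A union bound over $i$ and $k$ finishes the proof. \hfill$\square$

\medskip
Let $\sigma$ be the first $k$ at which (\ref{good}) fails or $\max_iN_{ik}>\eps\sqrt p$, and let $\G_m=\{\sigma>m\}$. The next proof uses the conjugate measure of a martingale, as in Grama and Haeusler (2000). The tilt varies with time, so that it reproduces the chi-square rate function.

\begin{lemma}\label{L4}
Let $n-t\le m\le n$ and $0\le d\le\min(2y,2\lambda_1^{-1}\log n)$, and put $\nu=d/\{2(1+d)\}$. There is a probability measure $\tilde P$ under which $\G_m$ has probability tending to one and $\{A_m-p(1+d)\}/\sqrt{2p}$ is asymptotically $N(0,1)$. On $\G_m$,
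\begin{equation}\label{LR}
\log\frac{d\tilde P}{dP}=\Psi(d)+\nu\{A_m-p(1+d)\}+o(d\sqrt p)
\end{equation}
uniformly. Consequently, uniformly in $m$, $d$ and $b\ge0$,
\begin{align}
P\{A_m>p(1+d)+b,\ \G_m\}&\le\exp\{-\Psi(d)-\nu b+o(d\sqrt p)\},\label{up}\\
P\{A_m>p(1+d),\ \G_m\}&\ge c_\eta\exp\{-\Psi(d)-\eta d\sqrt p\}.\label{low}
\end{align}
The last bound holds for each $\eta>0$, some $c_\eta>0$ and all large $n$.
\end{lemma}

\pf{} Define $\nu_m=\nu$ and $\nu_{k-1}=\nu_k+2\nu_k^2/n$. If $d>0$, then $1/\nu_k-1/\nu_{k-1}=2/(n+2\nu_k)$. Hence $0\le\nu_k\le d/2$ and
\begin{equation}\label{nu}
\nu_k=\frac d{2(1+dk/n)}+O(d^2t/n),\qquad
y\sum_{k=1}^m\nu_k=\frac p2\log(1+d)+O(dyt).
\end{equation}
Note that $yt=o(\sqrt p)$ and $d^2\sqrt p\le2d\lambda_1\le4\log n$.

\emph{Conditional cumulants.} The increments
\[
\Delta_k=A_k-A_{k-1}-y=2e_{i_k}'S_{k-1}+|e_{i_k}|^2-y
\]
are martingale differences. Let $k\le\sigma$. Then $|\Delta_k|\le3\eps\lambda_1+n^{o(1)}\sqrt{\lambda_1}=o(\sqrt p)$, and therefore $e^{\nu_k|\Delta_k|}\le n^{4\eps}$. By (\ref{reg}), (\ref{good}) and the Cauchy--Schwarz inequality,
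\[
|nE(\Delta_k^2\mid\F_{k-1})-4A_{k-1}|\lesssim\sqrt{np}\,(y^2+\sqrt p/n)=\sqrt{py}\,(\lambda_1+1).
\]
Since $\sum_iN_{i,k-1}^3\le L^2n+t^3$, we also have
\[
nE(|\Delta_k|^3\mid\F_{k-1})\lesssim p\sqrt y+p^{3/4}+\lambda_1^3.
\]
Let $\Lambda_k(z)=\log E(e^{z\Delta_k}\mid\F_{k-1})\ge0$, with dots denoting derivatives. On $[0,\nu_k]$ its third derivative is a tilted third central moment, and is at most $8n^{4\eps}E(|\Delta_k|^3\mid\F_{k-1})$ in absolute value. Thus $|n\ddot\Lambda_k(z)-4A_{k-1}|\le R$ on that interval, where
\[
R=n^{4\eps+o(1)}\{\sqrt{py}\,(\lambda_1+1)+d(p\sqrt y+p^{3/4}+\lambda_1^3)\}.
\]
The bounds on $d$ show that $R/p$ and $dR/\sqrt p$ are both at most $n^{4\eps+o(1)}(\sqrt y+p^{-1/4})$, which tends to zero. Integrating from zero gives, uniformly for $k\le\min(m,\sigma)$,
\begin{equation}\label{cum}
\begin{gathered}
n\Lambda_k(\nu_k)=2\nu_k^2A_{k-1}+o(d\sqrt p),\qquad
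n\dot\Lambda_k(\nu_k)=4\nu_kA_{k-1}+o(\sqrt p),\\
n\ddot\Lambda_k(\nu_k)=4A_{k-1}+o(p).
\end{gathered}
\end{equation}

\emph{Change of measure.} Define
\[
\frac{d\tilde P}{dP}=\exp\sum_{k\le\min(m,\sigma)}\{\nu_k\Delta_k-\Lambda_k(\nu_k)\}.
\]
Summing the differences $\nu_kA_k-\nu_{k-1}A_{k-1}$ gives
\[
\nu A_m=\sum_{k\le m}\{\nu_k\Delta_k-2\nu_k^2A_{k-1}/n+y\nu_k\}.
\]
Together with (\ref{nu}) and (\ref{cum}), this proves (\ref{LR}).

\emph{Stopping.} By (\ref{cum}) and $\Lambda_k\ge0$, the relative entropy $\mathrm{KL}$ of $\tilde P$ with respect to $P$ is $O(d^2p+d\sqrt p)=o(t)$. The entropy inequality gives $\tilde P(\E^c)\le(\mathrm{KL}+\log2)/(t/2)\to0$. Under $\tilde P$ each draw equals $i$ with conditional probability at most $n^{4\eps-1}\log n$. So, with $j=\lceil\eps\sqrt p\rceil$,
\[
\tilde P(\max_iN_{im}>\eps\sqrt p)\le n(n^{4\eps}\log n)^j/j!\to0,
\]
because $\sqrt p\ge n^{16\eps}$. Hence $\tilde P(\G_m)\to1$.

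\emph{Normal limit.} The sums $M_k=\sum_{l\le\min(k,\sigma)}\{\Delta_l-\dot\Lambda_l(\nu_l)\}$ form a $\tilde P$-martingale with increments $o(\sqrt p)$ and predictable variation $O(p)$. So $\max_k|M_k|=O_p(\sqrt p)$ under $\tilde P$. On $\G_m$, uniformly in $k\le m$,
\[
A_k=ky+\frac4n\sum_{l\le k}\nu_lA_{l-1}+M_k+o(\sqrt p).
\]
By (\ref{nu}), the numbers $\bar A_k=ky(1+dk/n)$ satisfy the same relation without $M_k$. Subtracting, and using $4n^{-1}\sum\nu_l\le2d\to0$, we obtain $\max_k|A_k-\bar A_k-M_k|=o_p(\sqrt p)$. By (\ref{cum}), the predictable variation of $M_m$ is then $2p+o_p(p)$. The martingale central limit theorem and $\bar A_m=p(1+d)+O(yt)$ give the normal limit.

Finally, (\ref{up}) is immediate from (\ref{LR}). For (\ref{low}), restrict to the event $0<A_m-p(1+d)\le\eta\sqrt p$. \hfill$\square$

\medskip
The competition in the next lemma, between a collective fluctuation and one large term, is of the kind found by Nagaev (1969) for independent summands with stretched exponential tails.

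\begin{lemma}\label{L5}
Let $\lambda_2\ge1$, $|a-p-py|\le(\sqrt p+py^2)\log n$ and $s_0\in\{0,\eps\}$. For large $n$,
\[
P(A>a,\ \max_iN_{in}\ge s_0\sqrt p)\le
\exp\Big[-\sqrt p\Big\{\min_{s_0\le s\le1}J(s)-\log\bar\omega-3\Big\}\Big].
\]
\end{lemma}

\pf{} Here $\lambda_1^{-1}\le y$ and $p^{-1/2}\le y^2$. Since $J(1)=\frac12\log p$, terms of size $O(e^{-t/2})$ are negligible, and we may work on $\E$. Consider a pattern with $k=\sum k_i\le t$. Put $\ell^2=\sum k_i^2$ and $U=\sum k_ie_i$. We have $A=|S_n-U|^2+2U'S_n-|U|^2$, so (\ref{reg}) and (\ref{good}) give
\[
\big|A-|S_n-U|^2-y\ell^2\big|\lesssim t^2(y^2+\sqrt p/n)+t\sqrt{\lambda_1}\lesssim py^{3/2}.
\]
Let $s=\min\{1,(\ell^2/p+y^{1/4})^{1/2}\}$ and $d=y(1-s^2)$. On the event in question $s\ge s_0$, and if $s<1$ then $|S_n-U|^2>p(1+d)$.

There are at most $n^k/\prod k_i!$ choices for the positions of the heavy draws. The other $m=n-k$ draws are independent of these, and must have all counts at most $L\le\eps\sqrt p$. So the pattern contributes at most $\pi\prod\omega_i^{k_i}/k_i!$, where $\pi=1$ if $s=1$, and otherwise
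\[
\pi=P\{A_m>p(1+d),\ \G_m\}+e^{-t/2}.
\]
On $[L,\infty)$ the function $\psi(z)$ increases and $\psi(z)/z^2$ decreases. For a nonempty pattern it follows that
\begin{equation}\label{cost}
\sum\psi(k_i)\ge\psi\{\min(\ell,\sqrt p)\}\ge\sqrt p\,\{\tfrac s2\log p-\log\bar\omega-2-e^{-1}-o(1)\}.
\end{equation}
The final bound is trivially true for the empty pattern.

Let $s<1$ and $d_1=2\lambda_1^{-1}\log n$. If $d\le d_1$, then (\ref{up}) bounds the first term of $\pi$ by $\exp[-\sqrt p\{\lambda_2(1-s^2)^2/4-o(1)\}]$. With (\ref{cost}) this produces the exponent $J(s)$. If $d>d_1$, apply (\ref{up}) at $d_1$ with $b=p(d-d_1)$. This gives the bound
\[
\exp\{-pd_1d/4+o(\sqrt p)\}\le\exp[-\sqrt p\{\tfrac12(1-s)\log p-o(1)\}],
\]
which with (\ref{cost}) produces $J(1)$. The case $s=1$ also produces $J(1)$. Sum over patterns using (\ref{pat}). \hfill$\square$

\pf{ of Theorem \ref{T5}} Part (a) is Lemma \ref{L4} with $m=n$ and $d=0$, for which $\tilde P=P$.

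(b) Put $d=a/p-1$. Then $d\sim y$ and $d\lambda_1\sim\lambda_2$. As $\gamma<2$, Lemma \ref{L4} applies. Since $d\sqrt p\sim\lambda_1\to\infty$, it gives $\log P(A>a,\G_n)=-\Psi(d)+o(\lambda_1)$. Moreover $\Psi(d)\sim\sqrt p\,J(0)=o(t)$. It remains to show that
\begin{equation}\label{rest}
P(A>a,\ \max_iN_{in}>\eps\sqrt p)\le e^{-\Psi(d)}
\end{equation}
for large $n$. If $\lambda_2<1$, then $\Psi(d)=O(\sqrt p)$, and the bound $n(\log n)^j/j!$ with $j=\lceil\eps\sqrt p\rceil$ suffices. Let $\lambda_2\ge1$. The maximum of $s(2-s^2)/2$ on $[0,1]$ is $1/\gamma$, attained at $s^2=2/3$. Therefore
\begin{equation}\label{gap}
J(s)-J(0)=\frac s2\Big\{\log p-\lambda_2\frac{s(2-s^2)}2\Big\}\ge\frac s2(\log p-\lambda_2/\gamma).
\end{equation}
For $s\ge\eps$ this is at least a fixed positive multiple of $\log p$. Since $\log\bar\omega\le\log\log n$, Lemma \ref{L5} gives (\ref{rest}).

(c) The upper bound is Lemma \ref{L5} with $s_0=0$. For the lower bound let $s$ minimize $J$. Equality in (\ref{gap}) at $\sqrt{2/3}$ shows that $s\ne0$, and $\dot J(1)>0$ shows that $s\ne1$. The conditions $\ddot J(s)\ge0$ and $\dot J(s)=0$ give $s\ge3^{-1/2}$ and $\lambda_2(1-s^2)=(2s)^{-1}\log p\le\log p$. Hence Lemma \ref{L4} applies with
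\[
d=y(1-s^2),\qquad m=n-k,\qquad k=\lceil(s+y^{1/4})\sqrt p\rceil .
\]
Choose $i$ with $\omega_i=\bar\omega$. For each set of $k$ positions, consider the event that these draws all equal $i$ and that the other $m$ draws satisfy the event in (\ref{low}). On this event, for large $n$,
\[
A\ge p(1+d)+k^2|e_i|^2-n^{o(1)}k\sqrt{\lambda_1}\ge p+py(1+y^{1/4}-n^{o(1)}y^{1/2})>a.
\]
An outcome belongs to at most $2^{k+\eps\sqrt p}$ such events. Thus, taking $\eta=1$ in (\ref{low}),
\[
P(A>a)\ge2^{-k-\eps\sqrt p}\binom nk\Big(\frac{\bar\omega}n\Big)^kc_1e^{-\Psi(d)-d\sqrt p}.
\]
Now use $\binom nk\ge(n/k)^k$, $k\ge\sqrt p/2$, $k\log k\le\sqrt p\{\frac s2\log p+o(1)\}$ and $\Psi(d)\le\sqrt p\,\lambda_2(1-s^2)^2/4$. \hfill$\square$

\medskip
Theorem \ref{T5} holds along every regular sequence, and so holds uniformly over designs with a given factor $n^{o(1)}$ in (\ref{reg}). By Lemma \ref{L2}(c) it applies to the sample and resample designs. We also use the fact that an event with joint probability tending to one has $P^*$-probability tending to one in probability.

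\pf{ of Theorem \ref{T1}} Theorem \ref{T5}(a) and Lemma \ref{L2}(b) give
\begin{align*}
r^2(\alpha)&=p+z_\alpha\sqrt{2p}+o_p(\sqrt p),\\
r^2_{BT}&=p+z_\alpha\sqrt{2p}+py+2py^2+o_p(\sqrt p+py^2).
\end{align*}
Compare these with the expansion of $T$ in Lemma \ref{L2}(a), noting that $py^k=\lambda_k\sqrt p$. \hfill$\square$

\pf{ of Theorem \ref{T2}} We first evaluate the bandwidths. Assumption 2 gives $\operatorname{Var}|X|^2\lesssim p$. We have $\kappa_4=\operatorname{Var}|X|^2-2p$ and, by Bessel's inequality, $\kappa_3^{(2)}\le\operatorname{Var}|X|^2$. Let $B_j=E(X^{(j)}XX')$, where $X^{(j)}$ is the $j$th coordinate. Then
\[
\|B_j\|_F^2=E\{X^{(j)}(X'B_jX-\tr B_j)\}\lesssim\|B_j\|_F,
\]
so $\kappa_3^{(1)}=\sum_j\|B_j\|_F^2\lesssim p$. Since $u$ and $v$ are $1+O(p^{-1/2})$, it follows that $h_n=y+O(y/\sqrt p)$.

For the sample design put $\Pi_{ij}=e_i'e_j$. The matrix $\Pi$ is a projection of rank $p$ with $\Pi\mathbf 1=0$. By Lemma \ref{L2}(c),
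\begin{gather*}
\hat\kappa_4=n\sum_i(\Pi_{ii}-y)^2-2p\prec p,\\
0\le\hat\kappa_3^{(2)}=n\sum_{i,j}\Pi_{ii}\Pi_{ij}\Pi_{jj}\le n\sum_i(\Pi_{ii}-y)^2\prec p.
\end{gather*}
Also $\sum_{i\ne j}|\Pi_{ij}|^3\le p\max_{i\ne j}|\Pi_{ij}|\prec y\sqrt p$, so that $\hat\kappa_3^{(1)}/n=\sum_{i,j}\Pi_{ij}^3=py^2+O_\prec(y\sqrt p)$. Substitution in (\ref{band}) gives
\begin{equation}\label{hhat}
\hat h_n=y+y^2+O_\prec(y/\sqrt p).
\end{equation}
This proves the assertions about signs.

Both choices of $H$ commute with $\hat\Sigma$, and $B=H(\hat\Sigma+H)^{-1}$ has norm $O_p(y)$. With an independent $Z\sim N_p(0,I)$, the number $r_H^2$ is the conditional $\alpha$ quantile of
\[
A^*-(S^{*\prime}BS^*-\tr B)+(Z'BZ-\tr B)+2Z'B^{1/2}(I-B)^{1/2}S^*.
\]
The last three terms have conditional mean zero. Their conditional variances are at most $2\|B\|_F^2+\sum_i(e_i'Be_i)^2$, $2\|B\|_F^2$ and $4\tr B$, all of which are $o_p(p)$. Hence $r_H^2=p+z_\alpha\sqrt{2p}+o_p(\sqrt p)$.

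For $h=h_n$, the equation in Lemma \ref{L2}(a) gives $\tau-y=\tau(\tau-h_n)-\tau^3+O(y^4)$. Thus $n\tau=p-py^2+O(py^3+y\sqrt p)$, which gives the coverage of $\R_{SBP}$. For $\hat\R_{SBP}$, the statistic compared with $r_H^2$ is, by (\ref{hhat}),
\[
\frac T{1+\hat h_n}=\frac p{1-y^3}+\sqrt{2p}\,Z_n+o_p(\sqrt p).
\]
This gives the second coverage formula. \hfill$\square$

\pf{ of Theorem \ref{T3}} (a) Put $a_0=p+z_\alpha\sqrt{2p}+py+2py^2$. Here $py^3=o(\sqrt p)$, so $r^2_{BT}=a_0+o_p(\sqrt p)$, and for each fixed $c$
\begin{equation}\label{Tstar}
P^*(T^*\le a_0+c\sqrt p)\to\Phi(z_\alpha+c/\sqrt2)
\end{equation}
in probability. Fix $\eta>0$ and let $a_\pm=a_0\pm2\eta\sqrt p$. Define
\[
\beta_\pm=\begin{cases}\Phi\{(a_\pm-p)/\sqrt{2p}\}&\text{if $\lambda_1$ is bounded},\\
1-\exp\{-\Psi(a_\pm/p-1)\}&\text{if $\lambda_1\to\infty$}.\end{cases}
\]
In the second case, moving $a_\pm$ by $\eta\sqrt p$ changes $\Psi(a_\pm/p-1)$ by $\{1+o(1)\}\eta\lambda_1/2$, which dominates the error in Theorem \ref{T5}(b). So part (a) or (b) of that theorem shows that, with probability tending to one, both $r^2(\beta_\pm)$ and $r^{*2}(\beta_\pm)$ lie within $\eta\sqrt p$ of $a_\pm$. By (\ref{Tstar}),
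\[
P^*\{T^*\le r^{*2}(\beta_-)\}<\alpha<P^*\{T^*\le r^{*2}(\beta_+)\}
\]
with probability tending to one. Then $\beta_-\le\hat\beta\le\beta_+$ and $|r^2(\hat\beta)-a_0|\le3\eta\sqrt p$. As $\eta$ is arbitrary, (a) follows from Lemma \ref{L2}(a).

(b) Now let
\[
a_\pm=p+py\pm(\sqrt p+py^2)\log n,\qquad\beta=1-\exp\{-\sqrt p\,(J_*-3)\}.
\]
Since $J_*\to\infty$, we have $\beta\in(0,1)$ for large $n$. By Lemma \ref{L2} and Theorem \ref{T5}(a), $T>a_-$ and $T^*<a_+$ with probability tending to one.

The sample design has $\bar\omega=1$, so the upper bound in Theorem \ref{T5}(c) gives $r^2(\beta)\le a_-$. The resample design has $\bar\omega=\max w_i\to\infty$ in probability, because the proportion of the $w_i$ equal to $j$ tends to $e^{-1}/j!$ for each $j$. Once $\log\bar\omega>12$, the lower bound in Theorem \ref{T5}(c) gives $r^{*2}(\beta)>a_+$. Hence $P^*\{T^*\le r^{*2}(\beta)\}\to1$ in probability. With probability tending to one, therefore, $\hat\beta\le\beta$ and $r^2(\hat\beta)\le a_-<T$. \hfill$\square$

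\pf{ of Theorem \ref{T4}} Stirling's formula gives $xg_p(x)\sim\sqrt{p/2}\,\phi(z_\alpha)$. By (\ref{hhat}), $\tilde\beta\to\min\{1,\alpha+l\phi(z_\alpha)\}$ in probability. For finite $l$ the limits follow from Theorem \ref{T5}(a) and Lemma \ref{L2}(a). For $l=\infty$ we have $P(\tilde\beta=1)\to1$ and $r^2(1)=n^2\max|e_i|^2\ge np$, so the coverage tends to one. Finally, $\Phi^{-1}$ is strictly convex on $[1/2,1)$, so the limit exceeds $\alpha$ whenever $l>0$. \hfill$\square$

\pf{ of Corollary \ref{C1}} The first assertion follows from $\beta_-\le\hat\beta\le\beta_+$ in the proof of Theorem \ref{T3}(a), where $\Psi(a_\pm/p-1)\sim p^3/(4n^2)$. For the second, fix $K>0$ and let $a=p+py-K\sqrt p$. Theorem \ref{T5}(b) and a union bound give $P(\hat r^2>a)\to0$. Lemma \ref{L2}(a) gives $\limsup P(T\le a)\le\Phi(-K/\sqrt2)$. Let $K\to\infty$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{BS}\textsc{Bai, Z.} and \textsc{Silverstein, J.W.} (2010). \textit{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, New York.

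\bibitem{Be}\textsc{Beran, R.} (1987). Prepivoting to reduce level error of confidence sets. \textit{Biometrika}, \textbf{74}, 457--468.

\bibitem{EP}\textsc{El Karoui, N.} and \textsc{Purdom, E.} (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \textit{Journal of Machine Learning Research}, \textbf{19}. arXiv:1608.00696.

\bibitem{FK}\textsc{Fang, X.} and \textsc{Koike, Y.} (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \textit{The Annals of Applied Probability}, \textbf{34}, 2065--2106.

\bibitem{GP}\textsc{Ghosh, S.} and \textsc{Polansky, A.M.} (2014). Smoothed and iterated bootstrap confidence regions for parameter vectors. \textit{Journal of Multivariate Analysis}, \textbf{132}, 171--182. arXiv:1310.8339.

\bibitem{GH}\textsc{Grama, I.} and \textsc{Haeusler, E.} (2000). Large deviations for martingales via Cram\'er's method. \textit{Stochastic Processes and their Applications}, \textbf{85}, 279--293.

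\bibitem{H84}\textsc{Hall, P.} (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \textit{Journal of Multivariate Analysis}, \textbf{14}, 1--16.

\bibitem{H92}\textsc{Hall, P.} (1992). \textit{The Bootstrap and Edgeworth Expansion}. Springer, New York.

\bibitem{He}\textsc{He, Y.}, \textsc{Meng, B.}, \textsc{Zeng, Z.} and \textsc{Xu, G.} (2021). On the phase transition of Wilks' phenomenon. \textit{Biometrika}, \textbf{108}, 741--748.

\bibitem{Kl}\textsc{Klartag, B.} (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \textit{Ars Inveniendi Analytica}, Paper No.~4.

\bibitem{LPZ}\textsc{Li, Y.}, \textsc{Pan, G.} and \textsc{Zhou, W.} (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

\bibitem{Lo}\textsc{Loh, W.-Y.} (1987). Calibrating confidence coefficients. \textit{Journal of the American Statistical Association}, \textbf{82}, 155--162.

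\bibitem{Ma}\textsc{Mardia, K.V.} (1970). Measures of multivariate skewness and kurtosis with applications. \textit{Biometrika}, \textbf{57}, 519--530.

\bibitem{Na}\textsc{Nagaev, A.V.} (1969). Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I. \textit{Theory of Probability and its Applications}, \textbf{14}, 51--64.

\bibitem{PZ}\textsc{Pan, G.M.} and \textsc{Zhou, W.} (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. \textit{The Annals of Applied Probability}, \textbf{21}, 1860--1910.

\bibitem{Ta}\textsc{Talagrand, M.} (1996). New concentration inequalities in product spaces. \textit{Inventiones Mathematicae}, \textbf{126}, 505--563.

\bibitem{Tr}\textsc{Tropp, J.A.} (2012). User-friendly tail bounds for sums of random matrices. \textit{Foundations of Computational Mathematics}, \textbf{12}, 389--434.
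\end{thebibliography}
\end{document}
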